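# A Short Proof of Linear Convergence for Block-Coordinate Updates in Fisher Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nan, Gao and Kroer (2023) proved that randomized block coordinate descent on the Eisenberg–Gale program converges linearly. We give a short, self-contained proof of their theorem with the same constant. The proof compares each update with one explicit move toward the nearest equilibrium allocation, and the contraction then takes three inequalities. It needs no Proximal-PŁ inequality and no monotonicity lemma for proximal subproblems. The error bound that defines the rate is proved directly, by checking finitely many vertices. One further lemma gives the same rate under line search, where the original argument has a gap.

## 1 Introduction

A Fisher market equilibrium prices a set of divisible items so that the market clears when every buyer purchases a best affordable bundle. For linear utilities, the equilibrium allocations are the solutions of the Eisenberg–Gale (EG) convex program (Eisenberg and Gale 1959). Nan, Gao and Kroer (2023) proposed solving this program by reallocating one random item at a time. Their main theorem (Theorem 1 of their paper) states that this algorithm, BCDEG, converges linearly in expectation.

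The EG objective depends on an allocation only through the buyers' utilities, so in general it is not strongly convex. The original proof handles this with an auxiliary function, the scaled optimal value of a proximal subproblem. It proves a Proximal-PŁ inequality for this function in two cases, and it imports a monotonicity lemma to pass between two values of the curvature parameter. We show that this whole layer can be removed.

**Summary of contribution.** We prove the theorem for every feasible starting point, with the original block-dependent stepsizes and the original rate (Theorem 1). The proof is the two paragraphs of Appendix A.2. The supporting facts, previously taken from Gao and Kroer (2020) and Hoffman (1952), get one paragraph each in Appendix A.1. No step relies on an outside result beyond Taylor's theorem and basic convexity.

The original proof also treats a line search variant, using a descent inequality that its acceptance test does not imply. We show that the claimed rate holds nonetheless (Theorem 2).

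**Preliminaries and notation.** There are $n$ buyers with budgets $B_i>0$ and $m$ items in unit supply. Buyer $i$ values item $j$ at $v_{ij}\ge0$. As usual, $v$ has no zero row or column; otherwise the objective or the stepsizes below are undefined. A matrix $x\in\mathbb R^{n\times m}$ has rows $x_i$ and columns $x_{\cdot j}$. The set of allocations and the utility map are

$$
\mathcal X=\{x: x_{\cdot j}\in\Delta_n\ \text{for all } j\},\qquad (Ax)_i=\langle v_i,x_i\rangle ,
$$

where $\Delta_n=\{y\in\mathbb R^n_+:\sum_i y_i=1\}$. Writing the supply constraint as $\sum_i y_i\le1$ changes neither the optimal set nor the proofs of our lemmas and theorems. Norms without a subscript are Euclidean, with matrices treated as vectors.

## 2 Related Work

The proof of Nan, Gao and Kroer (2023) follows the Proximal-PŁ framework of Karimi, Nutini and Schmidt (2016), whose Lemma 1 is the monotonicity lemma mentioned above. Gao and Kroer (2020) had applied that framework to full projected gradient on EG. The quadratic extrapolation used below, and the fact that it preserves the optimal set, are theirs.

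Our ingredients are classical. Evaluating a quadratic model between the iterate and a minimizer is a device of Nesterov (2013). Richtárik and Takáč (2014) and Nutini et al. (2015, Appendix H.2) use it to obtain linear rates for coordinate descent under strong convexity. Karimireddy et al. (2019) use a similar rescaling to compare models of different curvature. Combining strong convexity in $Ax$ with Hoffman's bound is the quasi-strong convexity argument of Necoara, Nesterov and Glineur (2019, Theorem 8).

The closest analysis without strong convexity is that of Lee and Wright (2020, Lemma 2 and Theorem 3), who treat a much wider class of methods. They bound the model by the objective at an intermediate point, apply a second convexity inequality there, and then choose the point. Write $\kappa=\mu/(L_{\max}\theta^2)$ in the notation of Section 3. With our stepsizes, their rate constant is $\kappa/(m(1+\kappa))$ times an Armijo parameter, which is below the required $\min\{\kappa,1\}/m$. Ma, Tappenden and Takáč (2016) obtain a constant of the same form for interval constraints. We never evaluate the objective at the intermediate point. This removes a step and gives the required constant.

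The acceptance test in Section 4 goes back to Tseng (2000). For proximal gradient methods, Bello Cruz and Nghia (2016) and Salzo (2017) analyze it with a safety factor strictly below one. BCDEG's line search uses the factor one, and we are not aware of an earlier statement of Lemma 2, which covers that case.

## 3 Block Coordinate Descent for the EG Program

The EG program is

$$
\max_{x\in\mathcal X}\ \sum_i B_i\log (Ax)_i . \tag{EG}
$$

BCDEG runs on a version of this objective that stays smooth at zero utility. Let $\underline u_i=B_i\|v_i\|_1/\|B\|_1$. Define $h_i(u)=-B_i\log u$ for $u\ge\underline u_i$, and continue $h_i$ below $\underline u_i$ by its second-order Taylor polynomial at that point. Set

$$
F(x)=\sum_i h_i\big((Ax)_i\big),\qquad F^*=\min_{\mathcal X}F .
$$

As in the original proof, $F$ always denotes this extrapolated objective. The constants in the rate are

$$
\mu=\min_i\frac{B_i}{\|v_i\|_1^2},\qquad L_j=\max_i\frac{B_iv_{ij}^2}{\underline u_i^2},\qquad L_{\max}=\max_jL_j . \tag{1}
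$$

They come from the formula $h_i''(u)=B_i/\max\{u,\underline u_i\}^2$. Let $x,x+z\in\mathcal X$ and $\phi(s)=F(x+sz)$ for $s\in[0,1]$, so that

$$
\phi''(s)=\sum_i h_i''\big((Ax+sAz)_i\big)\,(Az)_i^2 .
$$

Neither $\underline u_i$ nor any feasible utility of buyer $i$ exceeds $\|v_i\|_1$. Hence

$$
\phi''(s)\ge\mu\|Az\|^2. \tag{2}
$$

If $z$ is supported on column $j$, then $(Az)_i=v_{ij}z_{ij}$, and so

$$
\phi''(s)\le L_j\|z\|^2. \tag{3}
$$

We use $\mu$ only through (2), so any strong convexity modulus of $u\mapsto\sum_i h_i(u_i)$ on $A\mathcal X$ may replace it.

**Algorithm (BCDEG).** Start from any $x^0\in\mathcal X$. At the current iterate $x$, draw an item $j$ uniformly and independently of the past. Keep the other columns, and set

$$
x^+_{\cdot j}=\operatorname{Proj}_{\Delta_n}\big(x_{\cdot j}-\eta\,\nabla_{\cdot j}F(x)\big) \tag{4}
$$

with stepsize $\eta=1/L_j$.

**Convergence analysis.** The first lemma identifies the optimal set and supplies the remaining constant in the rate. Its statement is known (Gao and Kroer 2020; Hoffman 1952). All proofs for this section are in Appendix A.

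**Lemma 1.** *There is a vector $u^*$ such that $\mathcal X^*=\{x\in\mathcal X:Ax=u^*\}$ is both the set of minimizers of $F$ on $\mathcal X$ and the set of solutions of (EG). Moreover, there is $\theta>0$ such that*

$$
\operatorname{dist}(x,\mathcal X^*)\le\theta\,\|Ax-u^*\|\qquad\text{for all }x\in\mathcal X. \tag{5}
$$

**Theorem 1** (Nan, Gao and Kroer 2023). *Let $\theta>0$ be any constant satisfying (5). For every $x^0\in\mathcal X$ and $k\ge0$, the iterates of BCDEG satisfy*

$$
\mathbf E[F(x^k)]-F^*\le(1-\rho)^k\big(F(x^0)-F^*\big),\qquad
\rho=\min\Big\{\frac{\mu}{mL_{\max}\theta^2},\ \frac1m\Big\}. \tag{6}
$$

The original statement uses the Hoffman constant $\theta(A,C)$, where $Cx\le b$ describes the feasible set. By definition, this constant bounds $\operatorname{dist}(x,\mathcal X^*)$ by $\theta(A,C)\,\|(Ax-u^*,(Cx-b)^+)\|$. The second residual vanishes on $\mathcal X$, so $\theta=\theta(A,C)$ satisfies (5). The original also has $x^{k+1}$ in place of $x^k$ on the left of (6), which follows because $0\le1-\rho\le1$.

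The proof uses one property of the update. If item $j$ is drawn, then

$$
F(x^+)-F(x)\le\langle\nabla_{\cdot j}F(x),w\rangle+\frac{L_j}{2}\|w\|^2
\qquad\text{whenever }x_{\cdot j}+w\in\Delta_n. \tag{7}
$$

Our choice of $w$ has a market interpretation. Imagine a planner who knows the nearest equilibrium allocation and moves the arriving item a fraction $t=m\rho$ of the way toward it. By (7), BCDEG gains at least what the quadratic bound guarantees to this planner. Summed over the items, those guarantees are at least $t$ times the optimality gap.

## 4 Block Coordinate Descent with Line Search

The variant BCDEG-LS of Nan, Gao and Kroer stores one stepsize per item, initially $1/L_j$. It computes (4) with the stored stepsize $\eta$ and accepts the result if

$$
\eta\,\|\nabla_{\cdot j}F(x^+)-\nabla_{\cdot j}F(x)\|\le\|x^+-x\|. \tag{8}
$$

After an acceptance, the stored stepsize is multiplied by a fixed $\gamma_+\ge1$. After a rejection, the step is recomputed with stepsize $\max\{\gamma_-\eta,1/L_j\}$, for a fixed $\gamma_-\in(0,1)$.

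The original proof takes an accepted step to satisfy

$$
F(x^+)-F(x)\le\langle\nabla F(x),x^+-x\rangle+\frac1{2\eta}\|x^+-x\|^2. \tag{9}
$$

Test (8) does not imply (9), as a three-buyer market in Appendix B shows. Our proof needs only (7), which the test does imply.

**Lemma 2.** *If $\eta\ge1/L_j$ and the step (4) passes test (8), then it satisfies (7).*

**Theorem 2.** *Each line search in BCDEG-LS terminates, and the iterates satisfy (6) with the same $\rho$.*

## 5 Conclusion and Future Work

Linear convergence of BCDEG, with or without line search, follows from applying (7) to a single move toward equilibrium. We have not revisited the separate results of Nan, Gao and Kroer on proportional response and CES utilities. The rate still depends on $\theta$, and it would be useful to know how small $\theta$ can be taken for natural classes of markets.

## Appendix A: Block Coordinate Descent for the EG Program

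### A.1 Proof of Lemma 1

*The optimal set.* The objective of (EG) is upper semicontinuous on the compact set $\mathcal X$ and finite at the equal split, so it has a maximizer. Let $x^*$ be any maximizer. Then $u^*=Ax^*>0$, and first-order optimality gives

$$
\sum_l B_l\,\frac{(Ay)_l-u_l^*}{u_l^*}\le0\qquad\text{for all }y\in\mathcal X. \tag{10}
$$

Letting $y$ give every item to buyer $i$ yields $B_i\|v_i\|_1/u_i^*\le\|B\|_1$, that is, $u_i^*\ge\underline u_i$. Thus $h_i'(u_i^*)=-B_i/u_i^*$, and (10) says that $\langle\nabla F(x^*),y-x^*\rangle\ge0$. By (2) and Taylor's theorem,

$$
F(y)\ge F(x^*)+\frac\mu2\|Ay-u^*\|^2 .
$$

So the minimizers of $F$ are exactly the $y\in\mathcal X$ with $Ay=u^*$. Each has the same utilities as $x^*$ and therefore solves (EG). Conversely, $x^*$ was an arbitrary solution of (EG), and it minimizes $F$.

*The error bound.* We use an elementary vertex argument, for which we claim no novelty. The hyperplanes $(Ax)_i=u_i^*$ cut $\mathcal X$ into finitely many polytopes, and $r(x)=\|Ax-u^*\|_1$ is affine on each. These polytopes have finitely many vertices in total, and a vertex with $r=0$ lies in $\mathcal X^*$. So for some $c>0$ the function

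$$
\operatorname{dist}(x,\mathcal X^*)-c\,r(x)
$$

is nonpositive at every vertex. Since $\mathcal X^*$ is convex, this function is convex on each polytope, and hence nonpositive on all of $\mathcal X$. This gives (5) with $\theta=c\sqrt n$. ∎

### A.2 Proof of Theorem 1

Condition on the first $k$ draws. Write $x=x^k$ and $g=\nabla F(x)$, and let $x^{(j)}$ be the next iterate if item $j$ is drawn. By (3) and Taylor's theorem, (7) holds when $w$ is the actual displacement $x^{(j)}_{\cdot j}-x_{\cdot j}$. The right side of (7) equals $\frac{L_j}2\|w+g_{\cdot j}/L_j\|^2$ plus a constant, so by (4) the actual displacement minimizes it among feasible $w$. Hence (7) holds for every feasible $w$.

Let $x^*$ be the point of $\mathcal X^*$ nearest to $x$, and put $z=x^*-x$ and $t=m\rho$. Since $0<t\le1$, we have $x+tz\in\mathcal X$. Since $tL_{\max}\le\mu/\theta^2$, bound (5) gives $tL_{\max}\|z\|^2\le\mu\|Az\|^2$. Apply (7) with $w=tz_{\cdot j}$ and sum over $j$:

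$$
\begin{aligned}
\sum_{j=1}^m\big(F(x^{(j)})-F(x)\big)
&\le t\Big(\langle g,z\rangle+\frac{tL_{\max}}2\|z\|^2\Big)\\
&\le t\Big(\langle g,z\rangle+\frac\mu2\|Az\|^2\Big)\\
&\le t\,\big(F^*-F(x)\big).
\end{aligned}
$$

The last step is (2) with Taylor's theorem. Dividing by $m$ shows that the conditional expectation of $F(x^{k+1})-F^*$ is at most $(1-\rho)(F(x^k)-F^*)$. Taking expectations and iterating proves (6). ∎

**Remark.** The theorem must be read with the extrapolated objective. Take $B=(1,1)$, $v_1=(1,7)$ and $v_2=(1,0)$, so that $\underline u=(4,\frac12)$ and $L_1=4$. Suppose buyer 1 holds at most $\frac1{16}$ of item 1 and none of item 2. Then $\nabla_{11}F\ge-\frac12$ and $\nabla_{21}F\le-1$, so updating item 1 leaves her with nothing. With probability $2^{-k}$ the first $k$ draws are all item 1. The expectation of $-\sum_iB_i\log(Ax^k)_i$ is therefore infinite for every $k\ge1$, even when the initial value is finite.

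## Appendix B: Block Coordinate Descent with Line Search

### B.1 Proof of Lemma 2

Write $g=\nabla_{\cdot j}F(x)$, $d=x^+_{\cdot j}-x_{\cdot j}$ and $\phi(s)=F(x+s(x^+-x))$. For $s\in[0,1]$, bound (3) gives $\phi'(s)-\phi'(0)\le L_js\|d\|^2$. Convexity, Cauchy–Schwarz and (8) give

$$
\phi'(s)-\phi'(0)\le\phi'(1)-\phi'(0)\le\|d\|^2/\eta .
$$

The two bounds meet at $s=1/(L_j\eta)\le1$. Integrating the smaller one, we obtain for every feasible $w$

$$
\begin{aligned}
F(x^+)-F(x)
&\le\langle g,d\rangle+\|d\|^2\int_0^1\min\{L_js,\,1/\eta\}\,\mathrm ds\\
&=\langle g+d/\eta,\ d\rangle-\frac{\|d/\eta\|^2}{2L_j}\\
&\le\langle g+d/\eta,\ w\rangle-\frac{\|d/\eta\|^2}{2L_j}\\
&\le\langle g,w\rangle+\frac{L_j}2\|w\|^2 .
\end{aligned}
$$

The third line is the optimality condition $\langle g+d/\eta,\,w-d\rangle\ge0$ of the projection (4). The fourth is $\|L_jw-d/\eta\|^2\ge0$. ∎

The integral estimate is a one-dimensional form of a standard inequality for smooth convex functions (Nesterov 2004, Theorem 2.1.5).

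### B.2 Proof of Theorem 2

We have $\nabla_{ij}F(x)=v_{ij}h_i'((Ax)_i)$ and $0<v_{ij}^2h_i''\le L_j$ whenever $v_{ij}>0$. Changing column $j$ by $d$ therefore changes $\nabla_{ij}F$ by at most $L_j|d_i|$. So (8) holds at $\eta=1/L_j$, and each line search stops after finitely many rejections.

Stepsizes never fall below $1/L_j$, so every accepted step satisfies (7) by Lemma 2. The first $k$ draws determine both $x^k$ and the stored stepsizes. The second paragraph of Appendix A.2 now applies unchanged. ∎

**Remark.** Here is a market in which (8) holds and (9) fails. Let

$$
B=(7,3,4),\qquad v_1=(1,1,0,0),\quad v_2=(1,0,1,0),\quad v_3=(0,0,0,1).
$$

Then $\underline u=(1,\frac37,\frac27)$ and $L_1=\frac{49}3$. Give item 2 to buyer 1, items 1 and 3 to buyer 2, and item 4 to buyer 3. Update item 1 with $\eta=\frac{10}{27}\ge1/L_1$.

The block gradient is $g=(-7,-\frac32,0)$, and $x_{\cdot1}-\eta g=(\frac{70}{27},\frac{42}{27},0)$ projects to $(1,0,0)$. Hence $d=(1,-1,0)$. The utilities move from $(1,2,1)$ to $(2,1,1)$, and the new block gradient is $g^+=(-\frac72,-3,0)$. Test (8) passes, because

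$$
\eta^2\|g^+-g\|^2=\frac{1450}{729}<2=\|d\|^2 .
$$

However,

$$
F(x^+)-F(x)=-4\log2>-2.8=\langle g,d\rangle+\frac{\|d\|^2}{2\eta}.
$$
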